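# One Honest Sensor Can Suffice: A Sharp Attacker-Memory Threshold for Resilient Interval Observers of Randomly Probed Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient state estimation usually requires a majority of honest sensors. We show that, for generic nonlinear plants, this requirement depends on the attacker's memory. We consider smooth invertible hidden mode systems of dimension $n$ on a compact invariant set, under switching and sensor injection attacks. The input is randomly probed, and the noise is bounded by $\delta$ and independent of the probing. The plant is observable from every candidate set of honest sensors, which may be a single sensor. The attacker knows the model and the noise and reads the exact state and input, but has only $M$ memory states. Under a generic rank condition and for $M\le c\delta^{-n}$, a multiple-model interval observer eliminates all false switching modes in bounded expected time, and its width is eventually $O(\delta M^{1/n})$ almost surely. If the open-loop plant is also sensitive to initial conditions, the width is eventually $O(\delta)$, whereas an attacker with $C\delta^{-n}$ states and half of the sensors can defeat any estimator. For such plants the threshold is therefore $n\log_2(1/\delta)+O(1)$ bits. For time-invariant attack policies, with a reachability assumption in place of the rank condition, we give a necessary and sufficient condition in terms of the symmetries of the plant.

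## I. Introduction

A resilient observer has to decide which sensors to believe. If half of them report one trajectory of the plant and the rest report another, the two explanations appear equally valid. To sustain the false one, however, the attacker must produce a signal that responds to every input as the plant would. This paper determines how much memory that takes, and what an observer can guarantee against an attacker who has less.

*Literature review.* For linear systems, reconstructing the state under arbitrary attacks on $\rho$ sensors requires observability after the removal of any $2\rho$ sensors [2], [3]. Probing inputs do not relax the underlying limitations [4]. Estimators for nonlinear systems rely on the same redundancy [5], [6], and without it one generally obtains only a set of plausible states [7]. Watermarking [8], [9] and moving target defenses [10] go further by withholding information from the attacker. In particular, [10] reduces the redundancy from $2\rho$ to $\rho$ by keeping the model sequence, the inputs and the true outputs secret. Conversely, an informed attacker can stay hidden by simulating the plant [11], [12], or by exploiting a symmetry [13]. Memory has recently been studied for attack scheduling under a whiteness constraint [14], which is a different problem from ours.

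Our starting point is the work of Khajenejad, Jin and Yong [1]. They model the attack as an unknown Lipschitz policy of the state, and combine mode-matched interval observers with mode elimination and policy learning. Their sufficient condition for mode-detectability requires the policy to drive the state to infinity. This leaves open what happens on bounded trajectories, and whether the policy model makes anything possible that is impossible under arbitrary attacks.

*Contributions.* We regard a policy as an attacker with one memory state, and allow $M$ states. Throughout, the plant is smooth and invertible on a compact invariant set and is observable when the mode is known. The input is randomly probed, and the noise does not react to the probing.

1. Under a rank condition that we prove generic, and for $M\le c\delta^{-n}$, false switching modes are eliminated in bounded expected time and the interval width is eventually $O(\delta M^{1/n})$. For open-loop sensitive plants it is eventually $O(\delta)$ (Theorem 1). No honest majority is needed, and only future inputs are hidden from the attacker.
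2. For the same sensitive plants, $C\delta^{-n}$ memory states and half of the sensors suffice to cause any estimator an error of order one infinitely often, with probability at least $1/2$ (Theorem 2).
3. For time-invariant policies and plants with a regularly reachable state, the observer is resilient at small noise if and only if every nontrivial symmetry alters more than $2\rho$ sensors (Theorem 3).

Unlike [1], we use probing and do not treat injections into actuators. The idea of bounding an adversary's storage, while leaving its computation unrestricted, comes from cryptography [15].

## II. Preliminaries

*Notation.* We write $\|\cdot\|$ for the maximum norm and its induced norm, and $|A|$ for Lebesgue measure. A *word* is a finite input sequence $\mathbf u\in\mathcal U^N$. Unsubscripted constants $c,C>0$ may change from line to line. They never depend on $\delta$, $M$, the noise or the attack.

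**Definition 1 (Admissible Plant).** Let $\Sigma$ be finite, $\mathcal X\subset\mathbb R^n$ compact and nonempty, and $\mathcal U\subset\mathbb R^m$ a bounded open box. Smooth maps $f^\sigma:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, $\sigma\in\Sigma$, form an *admissible plant* if every $f^\sigma(\cdot,u)$ with $u\in\overline{\mathcal U}$ maps $\mathcal X$ into its interior, is injective on $\mathcal X$, and has an invertible Jacobian on $\mathcal X$.

Fix $\delta_0>0$ such that the closed $\delta_0$-neighborhood of each $f^\sigma(\mathcal X\times\overline{\mathcal U})$ lies in $\mathcal X$. Let $\phi^\sigma_j(x,\mathbf u)$ be the state of $x^+=f^\sigma(x,u)$ after $j$ steps of $\mathbf u$, and let $\phi^\sigma(x,\mathbf u)$ be the final state. A *$\beta$-orbit* is a sequence in $\mathcal X$ with $\|a_{j+1}-f^\sigma(a_j,u_j)\|\le\beta$. By Lipschitz continuity, it satisfies
$$\|a_j-\phi_j^\sigma(a_0,\mathbf u)\|\le C_N\beta,\qquad j\le N. \tag{1}$$

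We will compare two trajectories driven by the same input. For $\sigma,\sigma'\in\Sigma$, let $\mathcal P^{\sigma\sigma'}$ be the compact set of triples $\chi=(x,s,\xi)$ with $x,\,x+s\xi\in\mathcal X$, where $s\ge0$ and $\|\xi\|=1$ if $\sigma=\sigma'$, and $s=1$ otherwise. Define
$$\Psi_\chi(\mathbf u)=\Big(\phi^\sigma(x,\mathbf u),\ \frac{\phi^{\sigma'}(x+s\xi,\mathbf u)-\phi^\sigma(x,\mathbf u)}{s}\Big). \tag{2}$$
For $\sigma=\sigma'$, the second component equals $\int_0^1D_x\phi^\sigma(x+ts\xi,\mathbf u)\xi\,dt$, so $\Psi$ extends smoothly to $s=0$.

**Definition 2 (Pair Accessibility).** An admissible plant is *pair accessible* if, for all $\sigma,\sigma'$ and $\chi\in\mathcal P^{\sigma\sigma'}$, the Jacobian $D_{\mathbf u}\Psi_\chi$ has rank $2n$ at some word.

Linear plants are never pair accessible, because the difference of two trajectories does not depend on the input. The property is nevertheless generic, even for a scalar input of arbitrarily small amplitude. A related result for ensembles of distinct points in continuous time appears in [16]. Here we also need the limit $s=0$.

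**Proposition 1 (Genericity).** For every admissible plant, there is a finite-dimensional space of polynomial perturbations in which almost every sufficiently small member gives a pair accessible plant. Admissibility and pair accessibility persist under perturbations that are sufficiently small in $C^2$ on compact sets.

*Proof.* Each $f^\sigma(\cdot,u)$ is bi-Lipschitz on $\mathcal X$, uniformly in $u$, so admissibility persists. By compactness, finitely many words certify pair accessibility, so it persists too.

Let $N=4n+1$, and choose $\bar{\mathbf u}\in\mathcal U^N$ whose entries have distinct first coordinates $t_0,\dots,t_{N-1}$. Take polynomials $h_j$ with $h_j(t_i)=0$ for all $i$, $h_j'(t_j)=1$, and $h_j'(t_i)=0$ for $i\ne j$. Consider
$$f^\sigma_\vartheta(x,u)=f^\sigma(x,u)+\sum_{j<N}h_j(u^{(1)})\,(b_j^\sigma+F_j^\sigma x),$$
where $u^{(1)}$ is the first coordinate of $u$ and $\vartheta$ collects all $b_j^\sigma\in\mathbb R^n$ and $F_j^\sigma\in\mathbb R^{n\times n}$.

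Let $(x_j,\xi_j)$ be the value of (2) after $j$ steps of $\bar{\mathbf u}$, and let $T_j$ be the Jacobian of $(x_N,\xi_N)$ with respect to $(x_{j+1},\xi_{j+1})$. Neither depends on $\vartheta$. Each $T_j$ is block triangular with invertible diagonal blocks. If $\sigma=\sigma'$, admissibility also gives $\xi_j\neq0$.

Let $J(\chi,\vartheta)\in\mathbb R^{2n\times N}$ have columns $\partial\Psi_\chi/\partial u_j^{(1)}$, evaluated at $\bar{\mathbf u}$. When $\sigma=\sigma'$, the perturbation adds
$$T_j\big(b_j^\sigma+F_j^\sigma x_j,\ F_j^\sigma\xi_j\big)$$
to column $j$. When $\sigma\ne\sigma'$, the vectors $b_j$ alone add $T_j(b_j^\sigma,\,b_j^{\sigma'}-b_j^\sigma)$. In both cases $\vartheta\mapsto J(\chi,\vartheta)$ is affine and onto. This remains true for $\chi$ in an open neighborhood of $\mathcal P^{\sigma\sigma'}$ in $\mathbb R^{2n+1}$, or in $\mathbb R^{2n}$ when $s=1$ is fixed. Hence $J$ is a submersion there.

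The matrices of rank below $2n$ form finitely many manifolds of codimension at least $N-2n+1=2n+2$. Their preimages under $J$ thus have dimension less than that of the space of $\vartheta$, and project onto a null set of parameters. ∎

**Definition 3 (Sensitivity).** The map $f^\sigma$ is *open-loop sensitive* if there is no nonempty open $O\subset\mathcal X$ on which $\|D_x\phi^\sigma(x,\mathbf u)\|$ is bounded uniformly over $x\in O$ and all words $\mathbf u$.

This plays the role of open-loop instability. It holds, for example, if every state can be steered to an equilibrium whose linearization has an eigenvalue outside the unit circle.

**Proposition 2 (Amplification).** Let the plant be pair accessible and $f^\sigma$ open-loop sensitive. There are $\varepsilon_0>0$, $K_0\ge1$ and a finite list of cubes of words with the following property. Whenever $x,x'\in\mathcal X$ and $0<K_0\beta\le\|x-x'\|\le\varepsilon_0$, there is a cube in the list, depending only on $(x,x')$, such that any two $\beta$-orbits from $x$ and $x'$ with a common word in that cube end at distance at least $2\|x-x'\|$.

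*Proof.* We first show that
$$\text{for all } x\in\mathcal X,\ \|\xi\|=1,\ \text{some word satisfies } \|D_x\phi^\sigma(x,\mathbf u)\xi\|>4. \tag{3}$$
Suppose this fails at $(x,\xi)$. By pair accessibility, the image of $\Psi_{(x,0,\xi)}$ contains the product of an open set $O\subset\mathcal X$ and a closed ball of some radius $r>0$. By the chain rule, $\|D_x\phi^\sigma(a,\mathbf u)\zeta\|\le4$ for every $(a,\zeta)$ in this product and every word. Subtracting the values at antipodal points of the ball gives $\|D_x\phi^\sigma(a,\mathbf u)\|\le4/r$ on $O$, contradicting sensitivity.

By (3), continuity and compactness, there are $\varepsilon_0$ and finitely many cubes such that, for each $\chi\in\mathcal P^{\sigma\sigma}$ with $s\le\varepsilon_0$, the second component of $\Psi_\chi$ has norm at least $3$ on one of the cubes. By (1), the two $\beta$-orbits then end at distance at least $3\|x-x'\|-C\beta$. Take $K_0\ge C$. ∎

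Conversely, iterating (3) gives sensitivity, and (3) is an open condition. Thus sensitivity of a pair accessible plant also persists under small perturbations.

## III. Problem Statement

***System Assumptions.*** Consider
$$x_{k+1}=f^{\sigma^*}(x_k,u_k)+w_k,\qquad y_k=g(x_k)+d_k+v_k, \tag{4}$$
with $x_0\in\mathcal X$, $y_k\in\mathbb R^l$ and $\|w_k\|,\|v_k\|\le\delta$, where $0<\delta\le\delta_0$. The *switching mode* $\sigma^*$ describes, for instance, which circuit breakers have been attacked. The injection $d_k$ vanishes outside a set $S^*$ of $\rho$ sensors, where $1\le\rho\le l-1$. The true mode $q^*=(\sigma^*,S^*)$ is constant and unknown. We write $\mathcal Q$ for the set of all pairs $(\sigma,S)$ in which $S$ has $\rho$ elements.

**Assumption 1.** The plant is admissible and $g$ is smooth. Both are known, as are $\rho$ and $\delta$.

**Assumption 2 (Mode-Matched Observability).** There are $\nu\ge1$ and $c>0$ such that, for all $q=(\sigma,S)\in\mathcal Q$ and $\mathbf u\in\mathcal U^\nu$, the map
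$$\mathcal O^q_{\mathbf u}(x)=\big(g_i(\phi_j^\sigma(x,\mathbf u))\big)_{0\le j<\nu,\ i\notin S}$$
satisfies $\|\mathcal O^q_{\mathbf u}(x)-\mathcal O^q_{\mathbf u}(x')\|\ge c\|x-x'\|$ on $\mathcal X$.

This assumption removes only $\rho$ sensors. It allows $\rho=l-1$ when each sensor observes the plant, and it persists under the small perturbations of Proposition 1.

**Definition 4 ($M$-State Attack).** An *$M$-state attack* has the form
$$d_k=\mu_k(\eta_k,x_k,u_k),\qquad \eta_{k+1}=\alpha_k(\eta_k,x_k,u_k),\qquad \eta_k\in\{1,\dots,M\}, \tag{5}$$
where $\mu_k$ and $\alpha_k$ are arbitrary Borel maps.

These maps may be designed with knowledge of the model, the controller, the observer, $x_0$ and both entire noise sequences. Only what the attacker retains about past inputs is limited. The case $M=1$ includes all precomputed signals and all state feedback policies on the sensors, continuous or not.

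**Assumption 3 (Probing).** The initial state, the noise sequences and the attack (5) are fixed before the inputs are drawn. Each $u_k\in\mathcal U$ is drawn from a law that depends measurably on $(u_j,y_j)_{j<k}$ and gives every Borel $A\subset\mathcal U$ probability at least $\lambda|A|$, for a fixed $\lambda>0$.

For example, one may run any feedback controller with values in $\mathcal U$ and replace its output by a uniform sample with a small probability. Let $\mathcal F_k$ be generated by $u_0,\dots,u_{k-1}$. All signals are Borel functions of the inputs. For any Borel set $A\subset\mathcal U^N$ chosen measurably from the past,
$$\mathbb P\big((u_k,\dots,u_{k+N-1})\in A\mid\mathcal F_k\big)\ge\lambda^N|A|. \tag{6}$$

**Definition 5 (Correctness).** An observer returning framers $\underline x_k,\overline x_k$ and a mode set $\hat{\mathcal Q}_k$ is *correct* if $\underline x_k\le x_k\le\overline x_k$ and $q^*\in\hat{\mathcal Q}_k$ along every trajectory of (4), for all inputs and all injections on $S^*$. Its *width* is $\Delta_k=\|\overline x_k-\underline x_k\|$.

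**Problem 1.** Under Assumptions 1–3:

i) Design a correct observer that does not use $M$.

ii) Determine for which $M$ its width is eventually $O(\delta)$, and whether any estimator tolerates more memory.

iii) Characterize the plants for which it is resilient to every time-invariant policy.

The order $\delta$ cannot be improved even when $q^*$ is known. Along a noise-free trajectory, moving only the latest state by $c\delta$ is consistent with the data.

## IV. Proposed Observer Design

### A. Multiple-Model Approach: An Overview

We use the three-part architecture of [1], with finite-window consistency sets as the mode-matched estimates.

*1) Mode-Matched Observers.* For $q=(\sigma,S)$ and $k\ge\nu$, a *consistent window* is a $\delta$-orbit $a_{k-\nu},\dots,a_k$ of $f^\sigma$, under the applied inputs, such that
$$|y_{j,i}-g_i(a_j)|\le\delta,\qquad k-\nu\le j\le k,\quad i\notin S.$$
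Let $\hat{\mathcal X}^q_k$ be the compact set of last entries of consistent windows.

*2) Mode Observer.* Set $\hat{\mathcal Q}_k=\mathcal Q$ for $k<\nu$, and afterwards
$$\hat{\mathcal Q}_k=\{q\in\hat{\mathcal Q}_{k-1}:\hat{\mathcal X}^q_k\ne\emptyset\}.$$

*3) Global Fusion Observer.* Let $[\underline x_k,\overline x_k]$ be the interval hull of $\bigcup_{q\in\hat{\mathcal Q}_k}\hat{\mathcal X}^q_k$, and let $\hat x_k$ be a point of this union. For $k<\nu$, use $\mathcal X$ in place of the union.

If the attack is known to be an $L$-Lipschitz policy $d_k=\mu(x_k)$, we also apply Lipschitz interpolation as in [1], [17]. With $L_g$ a Lipschitz constant of $g$ on $\mathcal X$, put $E_j(x)=\delta+(L_g+L)\Delta_j+L\|x-\hat x_j\|$ and
$$\begin{aligned}
\overline\mu_{k,i}(x)&=\min_{j\le k}\big[y_{j,i}-g_i(\hat x_j)+E_j(x)\big],\\
\underline\mu_{k,i}(x)&=\max_{j\le k}\big[y_{j,i}-g_i(\hat x_j)-E_j(x)\big].
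\end{aligned}\tag{7}$$

### B. Properties of Mode-Matched Observers

Fix $q=(\sigma,S)$. We say that $q$ is *alive at time $k>\nu$* if $q\in\hat{\mathcal Q}_{k-1}$. In that case, let $x^q_{k-1}$ be the lexicographically least point of $\hat{\mathcal X}^q_{k-1}$, and define the $\mathcal F_k$-measurable quantities
$$z_k=f^\sigma(x^q_{k-1},u_{k-1}),\qquad s_k=\begin{cases}\|z_k-x_k\|,&\sigma=\sigma^*,\\ 1,&\sigma\ne\sigma^*.\end{cases}$$

**Lemma 1 (Correctness and Consistency).** Under Assumptions 1 and 2, the observer is correct. Moreover, there is $c_0\ge1$ such that, if $k>\nu$ and $q\in\hat{\mathcal Q}_k$, then $\hat{\mathcal X}^q_k$ lies within $c_0\delta$ of $z_k$, and
$$\|z_{k+1}-f^\sigma(z_k,u_k)\|\le c_0\delta,\qquad |y_{k,i}-g_i(z_k)|\le c_0\delta\quad(i\notin S). \tag{8}$$

*Proof.* The true trajectory provides a consistent window for $q^*$ at every time, which gives correctness.

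Next, take a consistent window at time $k-1$ ending in $x^q_{k-1}$, and any consistent window at time $k$. Both fit the same outputs at the $\nu$ times $k-\nu,\dots,k-1$. By (1) and Assumption 2, their entries at time $k-\nu$ differ by at most $C\delta$. By (1), the last entry of the second window is then within $C\delta$ of $z_k$. Applying this to $x^q_k$ gives (8). ∎

**Lemma 2 (Counting).** Call $k$ *bad* if $q$ is alive at $k$ and a given $\mathcal F_k$-measurable condition holds. If $\mathbb P(q\notin\hat{\mathcal Q}_{k+T-1}\mid\mathcal F_k)\ge p$ at every bad time, then the expected number of bad times is at most $T/p$.

*Proof.* Let $k_1$ be the first bad time, and let $k_{j+1}$ be the first bad time at or after $k_j+T$. Then $\mathbb P(k_{j+1}<\infty)\le(1-p)^j$. Having more than $jT$ bad times forces $k_{j+1}<\infty$. Sum over $j\ge0$. ∎

## V. Mode-Detectability

### A. Attacks with Bounded Memory

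Many words bring the plant to the same state while bringing a false trajectory to different states. Reading the true state does not tell the attacker which word was applied, so it has to remember. The next lemma quantifies this.

**Lemma 3 (Elimination).** Suppose Assumptions 1–3 hold and the plant is pair accessible. There are $K\ge1$, $T_1$ and $p_1>0$, independent of $\delta$ and $M$, such that for every $M$-state attack and every mode $q$ alive at time $k$,
$$s_k\ge K\delta M^{1/n}\quad\Longrightarrow\quad\mathbb P(q\notin\hat{\mathcal Q}_{k+T_1-1}\mid\mathcal F_k)\ge p_1.$$

*Proof.* Let $q=(\sigma,S)$.

*Step 1: Uniform coordinates.* For $\chi_0\in\mathcal P^{\sigma^*\sigma}$, choose a word in some $\mathcal U^N$ and select $2n$ of its coordinates, with respect to which $\Psi_{\chi_0}$ has an invertible Jacobian $J$. Put $c_1=1/(2\|J^{-1}\|)$. There are a closed cube $B\subset\mathcal U^N$ around this word and a neighborhood of $\chi_0$ on which the corresponding Jacobian of $\Psi_\chi$ stays within $c_1/2$ of $J$.

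For such $\chi$, every $C^1$ map $\tilde\Psi$ with $\|D\tilde\Psi-D\Psi_\chi\|\le c_1/2$ on $B$ satisfies
$$\|\tilde\Psi(\mathbf u)-\tilde\Psi(\bar{\mathbf u})\|\ge c_1\|\mathbf u-\bar{\mathbf u}\| \tag{9}$$
whenever $\mathbf u,\bar{\mathbf u}\in B$ differ only in the selected coordinates. Finitely many such neighborhoods cover $\mathcal P^{\sigma^*\sigma}$, so all constants below are uniform.

*Step 2: Process noise.* Condition on $\mathcal F_k$. Put $s=s_k$ and $\chi=(x_k,s,(z_k-x_k)/s)$, and take the associated $N$ and $B$. Let $\tilde\phi(\mathbf u)$ be the value of $x_{k+N}$ when $\mathbf u$ is applied from time $k$. The noise is fixed in advance, so $\tilde\phi$ is smooth and is within $C\delta$ of $\phi^{\sigma^*}(x_k,\cdot)$ in $C^1(B)$. Define
$$\tilde\Psi(\mathbf u)=\Big(\tilde\phi(\mathbf u),\ \frac{\phi^\sigma(z_k,\mathbf u)-\tilde\phi(\mathbf u)}{s}\Big).$$
Since $s\le\max(1,\operatorname{diam}\mathcal X)$, we have $\|D\tilde\Psi-D\Psi_\chi\|\le C\delta/s\le C/K$. Hence (9) holds for large $K$.

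*Step 3: Surviving words.* Fix the unselected coordinates of $\mathbf u$, and fix the word $\mathbf u'\in\mathcal U^\nu$ that follows $\mathbf u$. The selected coordinates range over a cube $B'\subset\mathbb R^{2n}$. Let $A\subset B'$ be the Borel set on which $q\in\hat{\mathcal Q}_{k+N+\nu-1}$, and put $Y=(y_{k+N+j,i})_{0\le j<\nu,\,i\notin S}$. For $\mathbf u\in A$, (8) and (1) give
$$\big\|\mathcal O^q_{\mathbf u'}\big(\phi^\sigma(z_k,\mathbf u)\big)-Y\big\|\le C\delta. \tag{10}$$

By (4) and (5), $Y$ depends on $\mathbf u$ only through $x_{k+N}$ and $\eta_{k+N}$. Suppose two words in $A$ have images $(a,b)$ and $(a,\bar b)$ under $\tilde\Psi$ and give the same $\eta_{k+N}$. They then give the same $Y$, so (10) and Assumption 2 imply
$$s\|b-\bar b\|\le C\delta. \tag{11}$$
Thus, for each $a\in\mathcal X$, the section $\{b:(a,b)\in\tilde\Psi(A)\}$ is covered by $M$ cubes of side $C\delta/s$.

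By (9), $\tilde\Psi$ is a homeomorphism of $B'$ onto its image with a Lipschitz inverse. In particular $\tilde\Psi(A)$ is Borel, and Fubini's theorem gives
$$|A|\le c_1^{-2n}|\tilde\Psi(A)|\le c_1^{-2n}\,|\mathcal X|\,M\,(C\delta/s)^n\le CK^{-n}.$$
For large $K$, this is at most $|B'|/2$. Integrating over the fixed coordinates and $\mathbf u'$, the words in $B\times\mathcal U^\nu$ that eliminate $q$ have measure at least $|B||\mathcal U|^\nu/2$. The claim follows from (6). ∎

Lemma 3 allows errors of order $\delta M^{1/n}$. In a sensitive plant, probing can enlarge such an error until the attacker can no longer keep track of it. This leads to our main result.

**Theorem 1 (Resilience Below the Threshold).** Suppose Assumptions 1–3 hold and the plant is pair accessible. There are $c_*,C_*,\gamma>0$, depending only on the plant, $g$, $\rho$ and $\lambda$, such that the following hold for every $M$-state attack with $M\le c_*\delta^{-n}$.

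i) All modes with $\sigma\ne\sigma^*$ are eliminated in expected time at most $C_*$.

ii) The expected number of times $k$ with $\Delta_k>C_*\delta M^{1/n}$ is at most $C_*$.

iii) If $f^{\sigma^*}$ is open-loop sensitive, the expected number of times $k$ with $\Delta_k>C_*\delta$ is at most $C_*M^\gamma$. In particular, almost surely, $\Delta_k\le C_*\delta$ for all large $k$.

*Proof.* Choose $\varepsilon_0\le1$ and $K_0$ so that Proposition 2 holds for every sensitive $f^\sigma$, with $\varepsilon_0=1$ if there is none. Put $c_*=(\varepsilon_0/K)^n$. Then $\bar s=K\delta M^{1/n}\le\varepsilon_0$.

Apply Lemmas 2 and 3 to each mode, with the condition $s_k\ge\bar s$. If $\sigma\ne\sigma^*$, this condition holds whenever the mode is alive, which proves i). If $k>\nu$ is bad for no mode, all remaining modes have $\sigma=\sigma^*$. By Lemma 1, their estimates lie within $\bar s+c_0\delta$ of $x_k$. Hence $\Delta_k\le2(\bar s+c_0\delta)$, which proves ii).

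For iii), fix a mode with $\sigma=\sigma^*$ and use the condition $s_k\ge K_0c_0\delta$ instead. While the mode is alive, both $(x_j)$ and $(z_j)$ are $c_0\delta$-orbits. By Proposition 2 and (6), there are $T_2$ and $p_2\in(0,1]$ with the following property. If $K_0c_0\delta\le s_j<\bar s$, then, with conditional probability at least $p_2$, within $T_2$ steps the mode is eliminated or the distance at least doubles.

Starting from a bad time, at most $H=\lceil\log_2(KM^{1/n})\rceil$ consecutive successes either eliminate the mode or bring the distance to at least $\bar s$. In the latter case Lemma 3 applies. Hence Lemma 2 holds with $T=HT_2+T_1$ and $p=p_2^Hp_1$, and $T/p\le CM^\gamma$ for a suitable $\gamma$.

At any time $k>\nu$ that is bad for no such mode, and at which no false switching mode is alive, Lemma 1 gives $\Delta_k\le2(K_0+1)c_0\delta$. Together with i), this proves iii). ∎

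**Corollary 1 (Modes and Policies).** Suppose the hypotheses of Theorem 1 hold, and either $M=1$ or $f^{\sigma^*}$ is open-loop sensitive. Then the following hold almost surely.

i) Every sensor $i$ with $|d_{k,i}|>(2+L_gC_*)\delta$ infinitely often eventually belongs to $S$ for all $(\sigma,S)\in\hat{\mathcal Q}_k$. If all sensors in $S^*$ have this property, then eventually $\hat{\mathcal Q}_k=\{q^*\}$.

ii) If $d_k=\mu(x_k)$ with $\mu$ being $L$-Lipschitz, then $\underline\mu_k\le\mu\le\overline\mu_k$ for all $k$. At every limit point $x$ of the trajectory, $\lim_k\|\overline\mu_k(x)-\underline\mu_k(x)\|\le C(1+L)\delta$.

*Proof.* In both cases $\Delta_k\le C_*\delta$ eventually. If $(\sigma,S)\in\hat{\mathcal Q}_k$, $k\ge\nu$ and $i\notin S$, a consistent window gives $|d_{k,i}|\le2\delta+L_g\Delta_k$. With Theorem 1 i), this proves i).

Since $\|\hat x_j-x_j\|\le\Delta_j$, we have $|\mu_i(x)-y_{j,i}+g_i(\hat x_j)|\le E_j(x)$. Hence (7) frames $\mu$, with a nonincreasing gap of at most $2\min_{j\le k}E_j(x)$. Letting $x_j\to x$ along a subsequence proves ii). ∎

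**Corollary 2 (Dynamic Attackers of Order Below $n$).** Suppose that in (5) the memory takes values in $[0,1]^r$, and that $\alpha_k,\mu_k$ are $\Lambda$-Lipschitz in $\eta$, with $\Lambda\ge1$. Then Theorem 1 holds with $M=\lceil\Lambda^\nu/\delta\rceil^r$. If $r<n$, its memory condition is met for all sufficiently small $\delta$, depending on $\Lambda$.

*Proof.* In Step 3 of Lemma 3, for fixed $x_{k+N}$, the vector $Y$ is $\Lambda^\nu$-Lipschitz in $\eta_{k+N}$. Partition $[0,1]^r$ into $M$ cubes of side at most $\delta/\Lambda^\nu$. Within each cube $Y$ varies by at most $\delta$, which suffices for (11). The memory bound is used nowhere else. ∎

### B. Sharpness of the Threshold

The converse uses the simulation attack of [11], [12] on a finite grid. Dithering the grid [18] makes the simulated and real plants statistically interchangeable, so the result applies to all estimators.

**Theorem 2 (Failure Above the Threshold).** Suppose Assumption 1 holds, the plant is pair accessible, $f^{\sigma^*}$ is open-loop sensitive, and $2\rho\ge l$. Let $\varepsilon_0$ be as in Proposition 2. Take any $\delta\in(0,\delta_0]$, any input rule satisfying Assumption 3, and any Borel estimator $\check x_k$ based on $(u_j,y_j)_{j\le k}$. There are a set $S^*$, noise sequences and an $M$-state attack with
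$$M\le\Big(1+\frac{\operatorname{diam}\mathcal X}{2\delta}\Big)^n$$
such that, with probability at least $1/2$, $\|\check x_k-x_k\|\ge\varepsilon_0/2$ infinitely often.

*Proof.* Partition the sensors into sets $S_1,S_2$ of size at most $\rho$. Consider two copies $x^1,x^2$ of the plant, both starting at $x_0$. All their process noise vectors are independent and uniform on $W=[-\delta,\delta)^n$. They share the input, which the given rule generates from the record
$$y_{k,i}=g_i(x^2_k)\quad(i\in S_1),\qquad y_{k,i}=g_i(x^1_k)\quad(i\in S_2).$$

This joint law can be realized with $x^1$ as the true state, $v=0$, and a randomly chosen $M$-state attack on $S_1$. Let $D_0=x_0$, and draw $D_1,D_2,\dots$ in advance, independently and uniformly on $W$. The attacker stores the index of a point
$$x^2_k\in\mathcal X\cap(D_k+2\delta\mathbb Z^n),$$
and the number of such points obeys the stated bound. It injects $g_i(x^2_k)-g_i(x^1_k)$ for $i\in S_1$. It then moves to the unique point of $D_{k+1}+2\delta\mathbb Z^n$ in $f^{\sigma^*}(x^2_k,u_k)+W$. The rounding error is uniform on $W$ and independent of the past and of the true noise, as required. By symmetry, the same joint law can be realized with $x^2$ as the true state and an attack on $S_2$.

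From any pair of states, one step gives $\|x^1-x^2\|\ge\delta/2$ with probability at least $1/2$. While the distance lies in $[\delta/2,\varepsilon_0]$, it doubles if the next inputs fall in the cube of Proposition 2 and both noises remain below $\delta/(2K_0)$. This event has conditional probability bounded away from zero. Hence, for fixed $\delta$, the distance reaches $\varepsilon_0$ within a bounded time with uniformly positive conditional probability. By the conditional Borel–Cantelli lemma, $\|x^1_k-x^2_k\|\ge\varepsilon_0$ infinitely often, almost surely.

Consequently, for some $j\in\{1,2\}$, we have $\|\check x_k-x^j_k\|\ge\varepsilon_0/2$ infinitely often with probability at least $1/2$. Use the realization in which $x^j$ is the true state. By Fubini's theorem, the same bound holds for some fixed values of its noise and dither sequences. ∎

Under their combined hypotheses, Theorems 1 and 2 locate the transition at
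$$\log_2M=n\log_2(1/\delta)+O(1).$$
A bounded number of additional bits changes the attainable asymptotic error from order $\delta$ to order one.

### C. Time-Invariant Attack Policies

We now drop pair accessibility and consider Borel policies $d_k=\mu(x_k,u_k)$. Call a word *regular at $x$* for $f^\sigma$ if $D_{\mathbf u}\phi^\sigma(x,\mathbf u)$ has rank $n$. By admissibility, appending inputs to a regular word keeps it regular.

**Assumption 4 (Regular Reachability).** For each $\sigma$, there is a state $x_*^\sigma$ to which every $x\in\mathcal X$ can be steered under $f^\sigma$ by a regular word.

Let $\mathcal R^\sigma\subset\mathcal X$ be the set reached from $x^\sigma_*$ by regular words. It is open, is forward invariant without noise, and contains $x_*^\sigma$.

**Definition 6 (Symmetry).** A *symmetry from $\sigma$ to $\sigma'$* is a continuous map $\Phi:\mathcal R^\sigma\to\mathcal X$ such that
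$$\Phi(f^\sigma(x,u))=f^{\sigma'}(\Phi(x),u),\qquad x\in\mathcal R^\sigma,\ u\in\mathcal U.$$
It is *trivial* if $\sigma=\sigma'$ and $\Phi$ is the identity. Its *weight* is the number of sensors $i$ with $g_i\circ\Phi\not\equiv g_i$ on $\mathcal R^\sigma$.

**Theorem 3 (Necessary and Sufficient Condition).** Suppose Assumptions 1–4 hold.

i) Suppose every nontrivial symmetry has weight greater than $2\rho$. Then, for each $\varepsilon>0$, there are $\delta_\varepsilon,C_\varepsilon>0$ such that the following holds for all $\delta\le\delta_\varepsilon$ and all Borel policies. The expected number of times at which $\Delta_k>\varepsilon$, or $\hat{\mathcal Q}_k$ contains a false switching mode, is at most $C_\varepsilon$.

ii) Otherwise, there are $\varepsilon>0$, a true mode, an initial state and a policy such that, with zero noise and for every $\delta$, each correct observer either retains a false switching mode forever or almost surely has $\Delta_k>\varepsilon$ infinitely often.

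*Proof.* i) Fix $q=(\sigma,S)$, and write $\phi=\phi^{\sigma^*}$ and $\phi'=\phi^\sigma$. Let $x,z\in\mathcal X$, with $x\ne z$ if $\sigma=\sigma^*$. We claim that there are a sensor $i\notin S$ and words $\mathbf u,\bar{\mathbf u}$, regular at $x$ for $f^{\sigma^*}$, satisfying one of the following:

- (a) $i\notin S^*$ and $g_i(\phi(x,\mathbf u))\ne g_i(\phi'(z,\mathbf u))$;
- (b) $\phi(x,\mathbf u)=\phi(x,\bar{\mathbf u})$ and $g_i(\phi'(z,\mathbf u))\ne g_i(\phi'(z,\bar{\mathbf u}))$.

Suppose not. We construct a symmetry as in the uniqueness theory of realizations [19]. Let two regular words have the same end state under $\phi$, and append to both the prefixes of a common word of length $\nu$. Since (b) always fails, Assumption 2 shows that the two original words also have the same end state under $\phi'$. Hence
$$\Phi(\phi(x,\mathbf u))=\phi'(z,\mathbf u)$$
defines a map on the end states of regular words from $x$. By Assumption 4, its domain contains $\mathcal R^{\sigma^*}$.

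The map $\Phi$ is smooth, because $\phi(x,\cdot)$ has smooth local right inverses at regular words. Appending one input shows that it is a symmetry. Since (a) always fails, its weight is at most $2\rho$. If $\sigma=\sigma^*$, injectivity and $x\ne z$ show that it has no fixed point. It is therefore nontrivial, a contradiction.

Let $N,\bar N$ be the lengths of $\mathbf u,\bar{\mathbf u}$. Suppose that $q$ is alive at time $k$, that $(x_k,z_k)$ is sufficiently close to $(x,z)$, and that $\delta$ is sufficiently small. We show that $q$ is then eliminated in bounded time with a probability bounded below independently of $\mu$.

In case (a), (1) and (8) show that every word in a small cube around $\mathbf u$ eliminates $q$ by time $k+N$.

In case (b), let $t\ne\bar t$ be the two sensor values, and put $G(a,u)=g_i(a)+\mu_i(a,u)$. By (1) and (8), there is a cube $B$ around $\mathbf u$ on which $q\in\hat{\mathcal Q}_{k+N}$ implies
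$$|G(x_{k+N},u_{k+N})-t|<|t-\bar t|/2. \tag{12}$$
There is likewise a cube $\bar B$ around $\bar{\mathbf u}$, with $\bar N$ in place of $N$ and $t,\bar t$ exchanged.

By regularity and the inverse function theorem with parameters, there are a ball $O$ around the common end state and $c_2>0$ such that
$$|\{\mathbf u'\in B:x_{k+N}\in E\}|\ge c_2|E|\qquad\text{for all Borel }E\subset O,$$
and likewise for $\bar B$. Indeed, varying $n$ suitable input coordinates gives a uniformly Lipschitz map that covers $O$, for all nearby values of the other coordinates, of $x_k$ and of the noise.

The subsets of $O\times\mathcal U$ defined by (12) and by its counterpart are disjoint. One of them therefore occupies at most half of $O\times\mathcal U$. The corresponding cube, followed by one further input, contains eliminating words of measure at least $c_2|O||\mathcal U|/2$. In both cases, (6) gives the required probability.

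Finally, take a finite cover of $\mathcal X^2$ if $\sigma\ne\sigma^*$, and of $\{(x,z)\in\mathcal X^2:\|x-z\|\ge\varepsilon/4\}$ otherwise. Lemma 2 bounds the expected number of times at which $q$ is alive with $(x_k,z_k)$ in this set. Requiring also $c_0\delta_\varepsilon\le\varepsilon/4$, the conclusion follows from Lemma 1.

ii) Let $\Phi$ be a nontrivial symmetry from $\sigma$ to $\sigma'$ of weight at most $2\rho$. Cover the sensors it alters by sets $S,S'$ of size $\rho$. Take $q^*=(\sigma,S)$ and $x_0=x_*^\sigma$. Put $\mu_i=g_i\circ\Phi-g_i$ on $\mathcal R^\sigma$ for $i\in S$, and $\mu_i=0$ otherwise.

Then $\Phi(x_k)$ is an exact trajectory of $f^{\sigma'}$, and $y_{k,i}=g_i(\Phi(x_k))$ for all $i\notin S'$. Every correct observer must retain $(\sigma',S')$ and frame both $x_k$ and $\Phi(x_k)$. This settles the case $\sigma'\ne\sigma$.

If $\sigma'=\sigma$, then $\|\Phi(x)-x\|>\varepsilon$ on a nonempty open subset of $\mathcal R^\sigma$, for some $\varepsilon>0$. That subset is reachable from every state. By compactness and (6), it is visited infinitely often, almost surely. ∎

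## VI. Illustrative Example

We verify the hypotheses analytically for a single-machine swing model with integral frequency control and $l$ phase sensors:
$$\theta^+=\theta+\tau\omega,\qquad \omega^+=a\omega-b\sin\theta-\kappa\theta+u,\qquad g_i(\theta,\omega)=\theta.$$
Assume $\tau,a>0$ and $0<\tau\kappa<\tau b<a+\tau\kappa<1$, and let $\mathcal U=(-R,R)$ with $R>b+\kappa\pi$. One choice is $(\tau,a,\kappa,b)=(0.1,0.8,1,2)$.

*Admissibility and observability.* The linear part is Schur stable and the remaining terms are bounded, so a large ellipsoid $\mathcal X$ is mapped into its interior. The Jacobian determinant $a+\tau\kappa+\tau b\cos\theta$ is positive. For fixed $\theta^+$, the value $\omega^+$ is strictly decreasing in $\theta$, so the map is injective. Assumption 2 holds with $\nu=2$ and $\rho=l-1$.

*Sensitivity.* The input $u=b\sin\theta+\kappa\pi+\tilde u$ gives stable, controllable linear dynamics about $(\pi,0)$. Hence every state can be steered to $(\pi,0)$ with arbitrarily small $\tilde u$. Under $u=\kappa\pi$, this point is an equilibrium with characteristic polynomial $(z-1)(z-a)+\tau(\kappa-b)$, which has a root greater than one.

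*Pair accessibility.* Fix $\chi=(x,s,\xi)$. The phases $\theta_2,\dots,\theta_{N+1}$ are global analytic coordinates on words in $\mathbb R^N$. The scaled phase gap $e_j=(\theta'_j-\theta_j)/s$ between the two trajectories satisfies
$$e_{j+2}=(1+a)e_{j+1}-(a+\tau\kappa)e_j-\tau b\,\Gamma(\theta_j,e_j),$$
where $\Gamma(\theta,e)=(\sin(\theta+se)-\sin\theta)/s$, read as $e\cos\theta$ when $s=0$. Thus $e_j$ depends only on the phases up to $\theta_{j-2}$.

Let $Z=(2\pi/s)\mathbb Z$ for $s>0$, and $Z=\{0\}$ for $s=0$. The function $\Gamma(\cdot,e)$ vanishes for $e\in Z$ and is nonconstant otherwise. Call $j\ge2$ *active* if $e_j\notin Z$ for some word.

If no index were active, $(e_j)_{j\ge2}$ would follow a stable linear recursion inside the discrete set $Z$ and would eventually vanish. This contradicts invertibility of the plant. So some $j$ is active. Then $e_{j+2}$ and $e_{j+3}$ depend nontrivially on $\theta_j$, and hence $j+2$ and $j+3$ are active.

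Take $N=j+4$. The map $\Psi_\chi$ is linearly equivalent to $(e_N,e_{N+1},\theta_N,\theta_{N+1})$, whose Jacobian with respect to $(\theta_{N-2},\dots,\theta_{N+1})$ is triangular with determinant
$$(\tau b)^2\,\partial_\theta\Gamma(\theta_{N-2},e_{N-2})\,\partial_\theta\Gamma(\theta_{N-1},e_{N-1}).$$
This analytic function is not identically zero, so it is nonzero somewhere in $\mathcal U^N$.

Under Assumption 3, Theorems 1 and 2 therefore apply to this plant and to all sufficiently close ones. With a single honest sensor of unknown identity, the critical attacker memory is $2\log_2(1/\delta)+O(1)$ bits.

## VII. Conclusion

We studied switching and sensor attacks on randomly probed, invertible nonlinear plants that evolve in a compact set and are observable when the mode is known. For pair accessible, open-loop sensitive plants, an honest majority becomes necessary only when the attacker can store the full state at the resolution of the noise, up to a bounded number of bits. Below that threshold, mode elimination attains the order of accuracy of an observer that knows the true mode. For time-invariant policies and regularly reachable plants, $2\rho$-redundancy is needed only against symmetries.

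The constants come from compactness arguments and have not been optimized. Our proofs do not cover actuator injections or process noise that reacts to the probing, since either could let an attacker store information in the plant state.
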